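\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\ind}[3]{#1 \cip #2 \mid #3}
\newcommand{\E}{\mathrm{E}}
\newcommand{\idle}{\emptyset}
\newcommand{\norm}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{The price of fictitious independence\\ in decision-theoretic causality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A convenient way to prove properties of causal models is to
pretend that the non-stochastic regime indicators are independent
random variables, apply the five axioms of conditional independence,
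and finally condition on the indicators. For standard Borel variables,
we show that this device is sound if and only if at most one indicator
has uncountably many values. It fails in a model with two continuous
treatments, polynomial equations and normal errors.

For finite variables the device is sound, but its last step magnifies
approximation errors, and we find by how much. Take a fixed number $k$
of indicators, each with $N$ values. If a property holds to within
$\varepsilon$ in total variation under every independent distribution
for the indicators, then it holds uniformly over regimes to within
$N^{\gamma_k}\varepsilon$, up to logarithmic factors. We determine the
best exponent $\gamma_k$ for every $k\ge2$: the sequence begins $1$,
$8/5$, $11/5$, $17/6$, and equals $2(k-1)/3+O(1/k)$. For two
indicators the best factor is exactly $N$, and one short derivation
from the axioms already loses a factor of this order.
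\end{abstract}

\section{Introduction}
\label{sec:intro}

In the decision-theoretic (DT) treatment of causality, a causal
assumption says that some conditional distribution is shared by
several regimes. Such assumptions are written as extended conditional
independence properties, which involve non-stochastic regime
indicators alongside the stochastic variables (Dawid 1979;
Constantinou and Dawid 2017). Dawid (2020) derives the augmented
directed acyclic graph (DAG) of a causal problem from more basic
assumptions of this kind.

With more than one treatment, his proofs rely on a device. The
indicators are regarded for a while as \emph{independent} random
variables, and this fiction is removed at the end by conditioning on
them. His Remark~5 asserts that every argument of this form is valid,
provided that no indicator appears on the left of a premise or of the
conclusion. This is an attractive general principle, for the
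fictitious independence yields conclusions of ``intersection'' type
with no assumption of positivity. Our purpose is to establish how far
the principle can be taken.

We first show that it is false as it stands. One of the inferences in
Dawid's own proofs, read as a general rule, fails for two continuous
treatments. For standard Borel variables, derivations from the usual
axioms are always valid exactly when at most one indicator has
uncountably many values (Theorem~\ref{thm:exact}). The counterexample
concerns the method of proof. Dawid's particular use of the rule has
extra structure, and survives.

One might hope to avoid the difficulty by discretising the treatments.
The device is then sound, but it is unstable. With $2m$ binary
treatments, the premises of the same rule can hold to within
$2/(2^m-1)$ in total variation in every regime, while its conclusion is
in error by at least $1/2$. All the dependence on the number of regimes
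enters at the final step, from independently randomised indicators
back to fixed regimes. Our main result (Theorem~\ref{thm:main}) finds
the worst-case cost of that step, up to logarithmic factors, for any
fixed number $k$ of indicators with $N$ values each. Direct
conditioning gives the bound $N^k$. The true exponent is a little more
than $2(k-1)/3$.

\subsection*{Plan of paper}
Section~\ref{sec:setup} formalises the device and isolates the rule
used in our examples. Exact properties are treated in
\S\,\ref{sec:cont} and approximate ones in \S\,\ref{sec:finite}, in
each case by an example followed by the general result. Related work
is described in \S\,\ref{sec:comparison}, and \S\,\ref{sec:disc} notes
what is left open. Appendix~\ref{sec:proof} proves
Theorem~\ref{thm:main}.

\section{Regimes and fictitious independence}
\label{sec:setup}

\subsection{Extended conditional independence}

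We have regime indicators $F=(F_1,\ldots,F_k)$, with $F_i$ ranging over
a non-empty space $\mathcal F_i$, and finitely many stochastic
variables. All spaces are standard Borel. Every
$f\in\mathcal F=\mathcal F_1\times\cdots\times\mathcal F_k$ is a
possible \emph{regime}, so the indicators are variation independent. A
\emph{model} supplies a joint distribution $P_f$ for the stochastic
variables, depending measurably on $f$. Under $P_f$ we regard $F$ as
the constant $f$.

Let $A$, $B$, $C$ be collections of variables. We call the statement
$\ind ABC$ \emph{proper} if $A$ contains no indicator and $B\cup C$
contains them all.

\begin{defn}
\label{def:eci}
A proper statement $\ind ABC$ \emph{holds} if there is a Markov kernel
$K$ such that, under every $P_f$, $K(\cdot\mid C)$ is a version of the
conditional distribution of $A$ given $(B,C)$.
\end{defn}

Thus $K$ may depend on the regime only through the indicators in $C$.
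This is the formulation of Forr\'e (2021). Constantinou and Dawid
(2017) ask only for a common version of each conditional expectation;
our counterexample applies to their definition too.

In causal applications $F_i$ controls a treatment $X_i$. Either $F_i$
names a value, to which $X_i$ is set, or it takes the idle value
$\idle$, and $X_i$ equals a stochastic intention-to-treat variable
$X_i^*$.

\subsection{The device}

Ordinary conditional independence obeys the following axioms (Dawid
1979).
\begin{description}
\item[P1] $\ind ABC$ implies $\ind BAC$.
\item[P2] $\ind ABB$.
\item[P3] If $W\subseteq B$, then $\ind ABC$ implies $\ind AWC$.
\item[P4] If $W\subseteq B$, then $\ind ABC$ implies $\ind AB{(W,C)}$.
\item[P5] $\ind ABC$ and $\ind AW{(B,C)}$ imply $\ind A{(B,W)}C$.
\end{description}
By \emph{fictitious independence} we mean the statements
\begin{equation}
\label{eq:fi}
(F_i:i\in I)\cip(F_i:i\in J)\qquad(I\cap J=\emptyset).
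\end{equation}

\begin{defn}
A \emph{derivation} obtains a proper conclusion from proper premises,
together with \eqref{eq:fi}, by finitely many applications of P1--P5.
Intermediate statements need not be proper. The device is \emph{sound}
for $(\mathcal F_1,\ldots,\mathcal F_k)$ if, for every derivation and
every model, the conclusion holds whenever the premises do.
\end{defn}

A \emph{prior} is a probability distribution on $\mathcal F$. Together
with the model, it gives a joint distribution for all the variables.
Property \eqref{eq:fi} says that this is a \emph{product prior}, as in
a factorial experiment whose factors are randomised independently.

\subsection{A two-stage rule}

Let there be two indicators, or two blocks of indicators, $F_1$ and
$F_2$. Suppose that an intermediate variable $Z=(Z_1,Z_2)$ is generated
in two stages, each responding to one indicator:
\begin{align}
Z_1&\cip F_2\mid F_1,\label{eq:r1}\\
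Z_2&\cip F_1\mid (Z_1,F_2).\label{eq:r2}
\end{align}
Suppose too that, given $Z$, either indicator makes the other
irrelevant to a response $Y$:
\begin{align}
Y&\cip F_2\mid (Z,F_1),\label{eq:r3}\\
Y&\cip F_1\mid (Z,F_2).\label{eq:r4}
\end{align}
The \emph{two-stage rule} concludes that both can be dropped:
\begin{equation}
\label{eq:r5}
\ind Y{(F_1,F_2)}Z.
\end{equation}
This is the condition of Prentice (1989) for $Z$ to capture the whole
effect of the treatments on $Y$.

\begin{lemma}
\label{lem:rule}
There is a derivation of \eqref{eq:r5} from
\eqref{eq:r1}--\eqref{eq:r4}.
\end{lemma}

\begin{proof}
We apply P5 four times, using the other axioms tacitly. From
\eqref{eq:fi} and \eqref{eq:r1} we get $F_2\cip(F_1,Z_1)$, so
$\ind{F_1}{F_2}{Z_1}$. With \eqref{eq:r2} this gives
$\ind{F_1}{(F_2,Z_2)}{Z_1}$, so $\ind{F_1}{F_2}Z$. With \eqref{eq:r4}
this gives $\ind{F_1}{(F_2,Y)}Z$, so $\ind Y{F_1}Z$. With
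\eqref{eq:r3} this gives \eqref{eq:r5}.
\end{proof}

This argument is taken from the last part of the proof of Lemma~4 of
Dawid (2020), where our $Z_1$ is his $X_0$ and our $Z_2$ is his
$(H,Z,X_1)$.

\section{Continuous treatments}
\label{sec:cont}

\subsection{An example}

\begin{ex}
\label{ex:gauss}
Two drugs are given in real doses $X_1$ and $X_2$, controlled by
indicators with $\mathcal F_1=\mathcal F_2=\mathbb R\cup\{\idle\}$. In
every regime $X_1^*$, $X_2^*$, $U$ and $\xi$ are independent
$\norm(0,1)$ variables. Put
\[
Z_1=\bigl(U,\;X_1(U-X_1)\bigr),\qquad Z_2=(W,\;WX_2),\qquad Y=X_2+\xi,
\]
where
\[
W=X_2^2-UX_2+X_1(U-X_1)=(X_2-X_1)(X_1+X_2-U).
\]
The first expression shows that $W$ is a function of $(Z_1,X_2)$. So
this is an ordinary augmented DAG model, with arrows
$X_1\to Z_1\to Z_2\leftarrow X_2\to Y$ and $F_i\to X_i$.

\emph{The premises hold.} The distribution of $Z_1$ involves only
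$f_1$, which gives \eqref{eq:r1}. The dose $X_2$ is independent of
$Z_1$, with a distribution involving only $f_2$, and $Z_2$ is a
function of $(Z_1,X_2)$. This gives \eqref{eq:r2}.

In every regime $X_1+X_2-U\ne0$ almost surely. Hence $W=0$ almost
surely if $f_1=f_2\in\mathbb R$, and $W\neq0$ almost surely in all
other regimes. When $W\ne0$ we can read off $X_2$ as the ratio of the
components of $Z_2$. When $W=0$ we have $X_2=F_1=F_2$ almost surely.
So $X_2$ is almost surely a fixed measurable function of $(Z,F_1)$,
and also of $(Z,F_2)$. As $Y\sim\norm(X_2,1)$ given $(Z,X_2)$, both
\eqref{eq:r3} and \eqref{eq:r4} follow.

\emph{The conclusion fails.} Suppose that a measurable function $w(Z)$
were a version of $P_f(Y\le0\mid Z)$ for every $f$. In the regime
$(t,t)$ we have $Y\sim\norm(t,1)$ independently of $Z$, and
$Z=(S+t,St,0,0)$, where $S=U-t$ has a positive density. So, with $\Phi$
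the standard normal distribution function,
\[
w(s+t,st,0,0)=\Phi(-t)
\]
for every $t$ and almost every $s$. By Fubini's theorem this holds for
almost every pair $(s,t)$. The left side is symmetric in $s$ and $t$,
so $\Phi(-s)=\Phi(-t)$ almost everywhere, a contradiction.\qed
\end{ex}

\begin{rem}
By Lemma~\ref{lem:rule}, \eqref{eq:r5} is true, as an ordinary
conditional independence, under every product prior. Its failure can
nevertheless be observed. Give both drugs at the same random dose
$T\sim\norm(0,1)$. Then $Z$ is equivalent to the unordered pair
$\{T,U-T\}$. Each member of the pair has positive conditional
probability of being the dose, and the mean of $Y$ depends on which it
is.\qed
\end{rem}

\begin{rem}
\label{rem:rescue}
The rule is valid when $Z_1$ is the very treatment controlled by $F_1$,
as in Dawid's application. Let $J$, $K_1$, $K_2$ be the kernels in
\eqref{eq:r2}, \eqref{eq:r3}, \eqref{eq:r4}. For each treatment value
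$z_1$ and each $f_2$, the regime $(z_1,f_2)$ shows that
\[
K_1(\cdot\mid z,F_1=z_1)=K_2(\cdot\mid z,F_2=f_2)
\quad\mbox{for $J(\cdot\mid z_1,f_2)$-almost every $z_2$.}
\]
By \eqref{eq:r2} this equality holds almost surely in every regime. Its
left side is therefore a kernel for \eqref{eq:r5}.\qed
\end{rem}

\subsection{General regime spaces}

\begin{theorem}
\label{thm:exact}
For standard Borel variables, the device is sound for
$(\mathcal F_1,\ldots,\mathcal F_k)$ if and only if at most one
$\mathcal F_i$ is uncountable.
\end{theorem}

\begin{proof}
\emph{Only if.} Every uncountable standard Borel space is isomorphic to
$\mathbb R\cup\{\idle\}$. Given two such spaces, use
Example~\ref{ex:gauss}. Let any further indicators have no effect, and
put them in one block with $F_2$.

\emph{If.} Suppose $\mathcal F_2,\ldots,\mathcal F_k$ are countable.
Give $(F_2,\ldots,F_k)$ a product distribution with positive mass at
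every point, and let $P^g$ be the resulting distribution of all the
variables when $F_1=g$. Say that $A$ is \emph{stable given $C$} if one
Markov kernel is a version of the distribution of $A$ given $C$ under
every $P^g$. We use three facts.
\begin{enumerate}
\item If $A$ is stable given $C$ and $W\subseteq A$, then $W$ is stable
given $C$, and $A$ is stable given $(W,C)$.
\item If $A$ is stable given $C$ and $B$ is stable given $(A,C)$, then
$(A,B)$ is stable given $C$.
\item If $C$ contains $F_1$, then every $A$ is stable given $C$.
\end{enumerate}
Fact (i) follows from the disintegration theorem for kernels: on
standard Borel spaces, any Markov kernel factorises as
$K(dw,da\mid c)=K(dw\mid c)\,K'(da\mid w,c)$ with $K'$ a Markov kernel
(Forr\'e 2021, \S\,2.7). Fact (ii) follows by composing kernels. For
(iii), apply (i) to the collection of all the variables, which is
stable given $F_1$.

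Call a statement $\ind ABC$, proper or not, \emph{good} if it is true
in the ordinary sense under every $P^g$, and at least one of $A$ and
$B$ is stable given $C$. The premises are good. So is \eqref{eq:fi},
since one of its sides omits $F_1$.

We check that P1--P5 preserve goodness. Only stability is in question.
P1 and P2 are immediate, and P3 follows from (i). For P4, use (i) if
$B$ is stable given $C$. If instead $A$ is stable given $C$, the same
kernel serves given $(W,C)$, because $\ind AWC$ under each $P^g$. For
P5, there is nothing to prove if $A$ is stable given $C$. Otherwise $B$
is stable given $C$, and one of $A$ and $W$ is stable given $(B,C)$. By
(ii) and (i), one of $A$ and $(B,W)$ is then stable given $C$.

Hence the proper conclusion, $\ind ABC$ say, is good. By (iii), $A$ is
stable given $(B,C)$. So if $B$ is stable given $C$ then so is $A$, by
(ii) and (i). In either case, then, some $K(\cdot\mid C)$ is a version
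of the distribution of $A$ given $(B,C)$ under every $P^g$. Each value
of $(F_2,\ldots,F_k)$ defines an event of positive probability that is
determined by $(B,C)$. Conditioning on it shows that $K$ serves under
every $P_f$.
\end{proof}

\section{Finitely many regimes}
\label{sec:finite}

From now on all variables take finitely many values, so that the device
is sound. We ask what it delivers when its premises are only nearly
true. Write $[N]=\{1,\ldots,N\}$, with $N\ge2$, and let $\|p-q\|$
denote total variation distance, scaled to lie in $[0,1]$.

\subsection{Approximate properties}

For a proper statement $\sigma$: $\ind ABC$, the error of a kernel $K$
in regime $f$ is
\[
r_f(K)=\E_f\,\bigl\|P_f(A\in\cdot\mid B,C)-K(\cdot\mid C)\bigr\|.
\]
For a non-negative measure $w$ on $\mathcal F$, put
$\delta_w=\min_K\sum_fw(f)\,r_f(K)$. This is non-decreasing and
positively homogeneous in $w$.

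\begin{defn}
The \emph{uniform error} and the \emph{factorial error} of $\sigma$ are
\[
\Delta(\sigma)=\min_K\max_f r_f(K),\qquad
\Delta^\times(\sigma)=\sup\{\delta_\mu:\mu\mbox{ a product prior}\}.
\]
\end{defn}

Thus $\Delta(\sigma)=0$ just when $\sigma$ holds. Each $r_f$ is convex
and continuous, so the minimax theorem gives
\begin{equation}
\label{eq:minimax}
\Delta(\sigma)=\max\{\delta_\pi:\pi\mbox{ any prior}\}.
\end{equation}
The next lemma shows that a derivation controls the factorial error,
with a constant that does not depend on the number of regimes.

\begin{lemma}
\label{lem:lipschitz}
Suppose that $\sigma$ is derived in $\ell$ steps from premises of
uniform error at most $\varepsilon$. Then
$\Delta^\times(\sigma)\le2^{\ell+1}\varepsilon$. If \eqref{eq:fi} is
not used, then also $\Delta(\sigma)\le2^{\ell+1}\varepsilon$.
\end{lemma}

\begin{proof}
Fix a prior $\pi$, and let $P$ be the resulting joint distribution. To
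any statement $\ind ABC$ attach the number
\[
\iota=\E\,\|P(A\in\cdot\mid B,C)-P(A\in\cdot\mid C)\|.
\]
This equals the expected distance between the joint distribution of
$(A,B)$ given $C$ and the product of its margins. So it is unchanged by
P1, vanishes for P2, and is not increased by P3. By the triangle
inequality it is at most doubled by P4, and is subadditive under P5.
For a proper statement, convexity and the triangle inequality give
$\delta_\pi\le\iota\le2\delta_\pi$. Each premise thus has
$\iota\le2\varepsilon$, and \eqref{eq:fi} has $\iota=0$ when $\pi$ is a
product. For such $\pi$ the conclusion has
$\delta_\pi\le2^{\ell+1}\varepsilon$. If \eqref{eq:fi} is not used,
this holds for all $\pi$, and we apply \eqref{eq:minimax}.
\end{proof}

\subsection{An example}

\begin{ex}
\label{ex:finite}
Let each value $f_i$ of $F_i$ $(i=1,2)$ label a non-empty set
$S(f_i)\subseteq[N]$, with every singleton occurring. In regime $f$,
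$X_1$ and $X_2$ are independent and uniform on $S(f_1)$ and $S(f_2)$.
Given these, $U$ is uniform on $[N]\setminus\{X_1\}$. Put
\[
Z_1=\{X_1,U\},\qquad Z_2=\one(X_2\in Z_1),\qquad Y=Z_2\,\one(X_1<U),
\]
where $Z_1$ is an unordered pair.

Properties \eqref{eq:r1} and \eqref{eq:r2} hold, as in
Example~\ref{ex:gauss}. Given $Z_1$, the variable $Z_2$ is a function
of $X_2$, and so is independent of $(X_1,U)$. The distribution of $Y$
given $Z$ therefore involves only $f_1$, and \eqref{eq:r3} holds.

For \eqref{eq:r4}, use the kernel concentrated at
$\widehat Y=Z_2\,\one\{\min Z_1\in S(f_2)\}$. Its error is
$P_f(Y\ne\widehat Y)$. Now $Y=\widehat Y$ if $Z_2=0$, and also if
$X_2=X_1$ and $U\notin S(f_2)$. So the error is at most
\[
P_f(X_2=U)+P_f\{X_2=X_1,\ U\in S(f_2)\}
\le\frac1{N-1}+\frac1{|S(f_2)|}\cdot\frac{|S(f_2)|-1}{N-1}.
\]
Thus \eqref{eq:r4} has uniform error at most $2/(N-1)$, and at most
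$1/(N-1)$ if only singletons are used.

Finally, let $\pi$ set both $X_1$ and $X_2$ to the same uniformly
chosen value. Then $Z_2=1$. Given $Z_1$, two regimes are equally
likely, one forcing $Y=0$ and the other $Y=1$. So \eqref{eq:r5} has
$\delta_\pi=1/2$, and its uniform error is at least $1/2$.\qed
\end{ex}

\begin{cor}
\label{cor:binary}
For each $m\ge1$ there is a model with two blocks of $m$ binary
treatments, each treatment having an indicator in $\{0,1,\idle\}$, in
which \eqref{eq:r1}--\eqref{eq:r3} hold, \eqref{eq:r4} has uniform
error at most $2/(2^m-1)$, and \eqref{eq:r5} has uniform error at least
$1/2$.
\end{cor}

\begin{proof}
In Example~\ref{ex:finite} identify $[N]$ with $\{0,1\}^m$, and let
$X_i$ be the vector of treatments in block $i$. Take the
intention-to-treat variables to be independent fair coin tosses. In
each regime $X_i$ is then uniform on a subcube.
\end{proof}

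\subsection{General bounds}

By Lemma~\ref{lem:lipschitz}, the loss in Example~\ref{ex:finite}
arises in passing from $\Delta^\times$ to $\Delta$. Any proof that
establishes a property for independent random indicators, by whatever
means, and then transfers it to fixed regimes, must make this passage.
We now find its cost.

\begin{defn}
The \emph{price} $\Lambda_k(N)$ is the least constant such that
\[
\Delta(\sigma)\le\Lambda_k(N)\,\Delta^\times(\sigma)
\]
for every finite model with $\mathcal F=[N]^k$ and every proper
statement $\sigma$.
\end{defn}

Every prior is at most $N^k$ times the uniform prior, so
$\Lambda_k(N)\le N^k$.

\begin{theorem}
\label{thm:two}
$\Lambda_2(N)=N$.
\end{theorem}

\begin{proof}
Any prior satisfies $\pi(f_1,f_2)\le\pi_2(f_2)$, where $\pi_2$ is its
second margin. The right side is $N$ times a product prior, so
$\Lambda_2(N)\le N$ by \eqref{eq:minimax}.

Conversely, in regime $(i,i)$ let $Z=\{i,U\}$ and $Y=\one(i<U)$, with
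$U$ uniform on $[N]\setminus\{i\}$. In all other regimes let $Z$ take a
special value $*$, and let $Y=0$. For the statement $\ind YFZ$ we have
\[
\delta_\pi=\frac1{N-1}\sum_{i<j}\min\{\pi(i,i),\pi(j,j)\}.
\]
This equals $1/2$ for the uniform prior on the diagonal. For a product
prior $\mu$, put $s_i=\mu(i,i)^{1/2}$. The Cauchy--Schwarz inequality
gives both $\sum s_i\le1$ and $\sum s_i^2\ge(\sum s_i)^2/N$. Hence
\[
\delta_\mu\le\frac1{N-1}\sum_{i<j}s_is_j
=\frac{(\sum s_i)^2-\sum s_i^2}{2(N-1)}\le\frac1{2N}.\qedhere
\]
\end{proof}

The first half of this proof extends to give
$\Lambda_k(N)\le N^{k-1}$. For every $k\ge3$ that bound can be improved
by a power of $N$.

\begin{theorem}
\label{thm:main}
For $k\ge2$, define
\[
\gamma_k=\frac{2(k-1)}3+\theta_k,\qquad
\theta_k=\begin{cases}
1/(k+1)&\mbox{if $3$ does not divide $k$,}\\
4/15&\mbox{if $k=3$,}\\
1/k&\mbox{if $k=6,9,12,\ldots$.}
\end{cases}
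\]
For each fixed $k$ there is a constant $c_k$ such that, for all
sufficiently large $N$,
\[
N^{\gamma_k}(\log N)^{-c_k}\le\Lambda_k(N)\le N^{\gamma_k}(\log N)^{c_k}.
\]
The lower bound holds already for statements $\ind YFZ$ with $Y$
binary.
\end{theorem}

\begin{proof}
The two bounds are established in Appendix~\ref{sec:proof}.
\end{proof}

To illustrate, take three treatments with $N$ levels each. Suppose that
in every factorial experiment some formula, which ignores the
treatments but may be tailored to the experiment, gives the
distribution of $Y$ given $Z$ with average error at most $\varepsilon$.
Then a single formula serves for all $N^3$ treatment combinations, with
error at most $N^{8/5}\varepsilon$ up to logarithmic factors. The
exponent $8/5$ cannot be reduced.

\begin{cor}
\label{cor:deriv}
Let $\mathcal F=[N]^k$, with $k\ge2$. In a finite model, a derivation
of $\ell$ steps multiplies the largest uniform error of its premises by
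at most $2^{\ell+1}\Lambda_k(N)$. The two-stage rule can multiply it by
at least $(N^{\lfloor k/2\rfloor}-1)/2$. For $k=2$, the worst-case
factor for that rule is therefore of exact order $N$.
\end{cor}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:lipschitz}. For the lower
bound, apply Example~\ref{ex:finite}, with singletons only, to two
blocks of $\lfloor k/2\rfloor$ indicators. If $k$ is odd, add an
indicator with no effect to one block. The last assertion follows from
Theorem~\ref{thm:two}.
\end{proof}

\section{Comparison with other work}
\label{sec:comparison}

\subsection{Exact properties}

For a countable regime space, it is well known that the indicators can
be treated as random by using a prior of full support (Dawid and
Constantinou 2014; Constantinou and Dawid 2017). The latter paper also
obtains versions of the axioms for discrete stochastic variables and
for dominated regimes. Forr\'e (2021) proves asymmetric versions of the
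axioms without such restrictions, and studies the symmetrised relation.
The closure of good statements under P1--P5, in the proof of
Theorem~\ref{thm:exact}, is essentially his. The sufficiency half of
that theorem just combines these two ideas; the new half is necessity.
Chen (2026) compares Forr\'e's definition with definitions based on
priors.

The closest work is that of Richardson and Robins (2023, \S\,6). They
criticise the use of fictitious independence, and in particular the
suggestion, in the published version of Dawid's paper, that even
variation independence is unnecessary. They also show that Dawid's own
conclusions are protected by the special structure of his indicators,
and Remark~\ref{rem:rescue} is in the same spirit.
Example~\ref{ex:gauss} shows that the general principle is not repaired
by assuming variation independence, idle values and an augmented DAG
all together. Its final step, an application of Fubini's theorem to an
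unordered pair, is classical; compare Freiling (1986).

\subsection{Approximate properties}

The uniform error is akin to the measures of approximate sufficiency
that originate with Le~Cam (1964). For purely stochastic variables,
Kenig and Suciu (2022) study when exact implications have approximate
versions, measuring error by mutual information.
Lemma~\ref{lem:lipschitz} is a routine counterpart in total variation.

Gaps between product and non-product input distributions are also
studied in communication complexity (Kremer, Nisan and Ron 1999;
Sherstov 2010). Indeed, \eqref{eq:r1} and \eqref{eq:r2} describe $Z$ as
the transcript of a two-message protocol, and the step
$\ind{F_1}{F_2}Z$ in Lemma~\ref{lem:rule} is the familiar rectangle
property of transcripts. That literature compares amounts of
communication. We know of no earlier determination of the ratio of
errors found in Theorems~\ref{thm:two} and~\ref{thm:main}.

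\section{Discussion}
\label{sec:disc}

The device combines two pretences: that the indicators are random, and
that they are independent. For derivations from P1--P5 the first is
harmless. It is sound for all standard Borel regime spaces, by the
proof of Theorem~\ref{thm:exact} with all the indicators held fixed.
For finite models it costs only a constant factor, by
Lemma~\ref{lem:lipschitz}. The second pretence can give false
conclusions for two continuous treatments, and can magnify errors
exponentially in the number of binary treatments. Where a proof needs
it, there is good reason to look for a direct argument such as that of
Remark~\ref{rem:rescue}.

Two questions remain. Theorem~\ref{thm:main} is sharp for the passage
from product priors to fixed regimes, but for $k\ge3$ we have not shown
that a derivation from P1--P5 can incur the whole of this price. The
worst exponent for such derivations lies between $\lfloor k/2\rfloor$
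and $\gamma_k$, by Corollary~\ref{cor:deriv}. Also, the constants in
Theorem~\ref{thm:main} depend on $k$, so it does not give the exact
rate of growth in $k$ when $N$ is fixed.

\begin{thebibliography}{99}

\bibitem{chen} Chen, L. (2026). Notes on Forr\'e's notion of
conditional independence and causal calculus for continuous variables.
arXiv:2603.24333.

\bibitem{cd} Constantinou, P. and Dawid, A.~P. (2017). Extended
conditional independence and applications in causal inference.
\emph{Annals of Statistics}, \textbf{45}, 2618--2653.

\bibitem{d79} Dawid, A.~P. (1979). Conditional independence in
statistical theory. \emph{Journal of the Royal Statistical Society,
Series B}, \textbf{41}, 1--31.

\bibitem{d20} Dawid, A.~P. (2020). Decision-theoretic foundations for
statistical causality. arXiv:2004.12493. Published in \emph{Journal of
Causal Inference}, \textbf{9} (2021), 39--77. We follow the numbering
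of the April 2020 version.

\bibitem{dc} Dawid, A.~P. and Constantinou, P. (2014). A formal
treatment of sequential ignorability. \emph{Statistics in Biosciences},
\textbf{6}, 166--188.

\bibitem{forre} Forr\'e, P. (2021). Transitional conditional
independence. arXiv:2104.11547 (revised version).

\bibitem{freiling} Freiling, C. (1986). Axioms of symmetry: throwing
darts at the real number line. \emph{Journal of Symbolic Logic},
\textbf{51}, 190--200.

\bibitem{ks} Kenig, B. and Suciu, D. (2022). Integrity constraints
revisited: from exact to approximate implication. \emph{Logical Methods
in Computer Science}, \textbf{18}(1).

\bibitem{knr} Kremer, I., Nisan, N. and Ron, D. (1999). On randomized
one-round communication complexity. \emph{Computational Complexity},
\textbf{8}, 21--49.

\bibitem{lecam} Le~Cam, L. (1964). Sufficiency and approximate
sufficiency. \emph{Annals of Mathematical Statistics}, \textbf{35},
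1419--1455.

\bibitem{prentice} Prentice, R.~L. (1989). Surrogate endpoints in
clinical trials: definition and operational criteria. \emph{Statistics
in Medicine}, \textbf{8}, 431--440.

\bibitem{rr} Richardson, T.~S. and Robins, J.~M. (2023). Potential
outcome and decision theoretic foundations for statistical causality.
arXiv:2302.03899.

\bibitem{sherstov} Sherstov, A.~A. (2010). Communication complexity
under product and nonproduct distributions. \emph{Computational
Complexity}, \textbf{19}, 135--150.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Fix $k\ge2$. We write $x\lesssim y$ if $x\le(\log N)^cy$ for all
$N\ge N_0$, where $c$ and $N_0$ depend only on $k$. A \emph{box} is a
product of non-empty subsets of $[N]$, called its sides. We write $x_+$
for $\max(x,0)$.

\subsection{The exponents}

Abbreviate $\gamma=\gamma_k$ and $\theta=\theta_k$, and set
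\begin{equation}
\label{eq:abt}
a=k-\gamma,\qquad b=2a-1,\qquad \tau=b-\gamma=1-3\theta.
\end{equation}
Then $\gamma\ge1$, $1\le a\le b<k$ and $\tau\ge0$. The value of
$\theta$ is chosen to make the following identity true.

\begin{lemma}
\label{lem:exponent}
$\displaystyle\min_{1\le j\le k}\{j\tau+(k-j-\gamma)_+\}=a-1$, the
minimum being over integers $j$.
\end{lemma}

\begin{proof}
Subtracting $a-1$ from the expression in braces leaves
$\max(u_j,v_j)$, where
\[
u_j=j(1-3\theta)+\theta-(k-1)/3,\qquad v_j=1-3j\theta.
\]
Here $u_j$ is non-decreasing in $j$ and $v_j$ is decreasing. So it is
enough to find $j\in\{1,\ldots,k\}$ with $\max(u_j,v_j)=0$,
$u_{j+1}\ge0$ and $v_{j-1}\ge0$. The following table does this.
\[
\begin{array}{l|ccccc}
 & j & u_j & v_j & u_{j+1} & v_{j-1}\\ \hline
k=2,5,8,\ldots & (k+1)/3 & \theta-1/3 & 0 & 2/3-2\theta & 3\theta\\
k=4,7,10,\ldots & (k+2)/3 & 0 & -\theta & 1-3\theta & 2\theta\\
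k=6,9,12,\ldots & k/3 & \theta-2/3 & 0 & 1/3-2\theta & 3\theta\\
k=3 & 2 & 0 & -3/5 & 1/5 & 1/5
\end{array}
\]
The signs are as required, since $\theta\le1/3$ always and
$\theta\le1/6$ in the third row.
\end{proof}

\subsection{The upper bound}

Fix a model, a proper statement $\sigma$: $\ind ABC$, and a prior
$\pi$. By \eqref{eq:minimax} we must show that
$\delta_\pi\lesssim N^\gamma\Delta^\times(\sigma)$. The idea is that
error comes from disagreement between \emph{pairs} of regimes, and
different pairs can be handled by different product priors.

For $S\subseteq\mathcal F$, let $\pi_S$ be the unnormalised restriction
of $\pi$ to $S$. Define the \emph{cost} $\kappa(S)$ as the infimum of
the total masses of the product measures $\nu\ge\pi_S$. If
$\mu=\bigotimes\mu_i$ and $\mu'=\bigotimes\mu_i'$ are product priors,
then $\mu+\mu'\le\bigotimes(\mu_i+\mu_i')$, which has mass $2^k$. Hence
\begin{equation}
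\label{eq:union}
\kappa(S\cup S')\le2^k\max\{\kappa(S),\kappa(S')\}.
\end{equation}

\begin{lemma}
\label{lem:cover}
Let $\mathcal S$ be a family of subsets of $\mathcal F$ such that any
two regimes, distinct or not, lie together in some member. Then
\[
\delta_\pi\le2\,\Delta^\times(\sigma)\sum_{S\in\mathcal S}\kappa(S).
\]
\end{lemma}

\begin{proof}
Since $\sigma$ is proper, a value $x$ of $(B,C)$ determines a regime
$f(x)$. We consider only those $x$ with positive probability under
$P_{f(x)}$, and write $q_x$ for the corresponding conditional
distribution of $A$. For a measure $w$ on $\mathcal F$, put
$m_w(x)=w(f(x))\,P_{f(x)}\{(B,C)=x\}$. Write $x\sim c$ if the
$C$-component of $x$ is $c$, and put $M_w(c)=\sum_{x\sim c}m_w(x)$.
Then
\[
\delta_w=\sum_c\min_q\sum_{x\sim c}m_w(x)\,\|q_x-q\|.
\]
Compare this with
\[
\Gamma(w)=\sum_{c:\,M_w(c)>0}\ \sum_{x,x'\sim c}
\frac{m_w(x)\,m_w(x')}{M_w(c)}\,\|q_x-q_{x'}\|.
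\]
Choosing $q=q_{x'}$ with probability $m_w(x')/M_w(c)$ shows that
$\delta_w\le\Gamma(w)$. The triangle inequality gives
$\Gamma(w)\le2\delta_w$.

If $S$ contains $f(x)$ and $f(x')$, then replacing $\pi$ by $\pi_S$
leaves the numerator of the $(x,x')$ term unchanged, and does not
increase its denominator. Therefore
\[
\delta_\pi\le\Gamma(\pi)\le\sum_{S\in\mathcal S}\Gamma(\pi_S)
\le2\sum_{S\in\mathcal S}\delta_{\pi_S}.
\]
Finally $\delta_{\pi_S}\le\kappa(S)\Delta^\times(\sigma)$, by
monotonicity and homogeneity.
\end{proof}

It remains to construct such a family with total cost
$\lesssim N^\gamma$. We use the following partitions.
\begin{quote}
$(\ast)$ For an integer $0\le r\le k$ and a real $h\ge0$, the set
$[N]^r$ can be partitioned into $\lesssim N^h$ boxes, each with
$\lesssim N^{(r-h)_+}$ points.
\end{quote}
If $h\ge r$, take singletons. Otherwise fix the first $\lfloor h\rfloor$
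coordinates, and cut the range of the next into
$\lceil N^{h-\lfloor h\rfloor}\rceil$ nearly equal parts.

Consider a pair of regimes $f,g$, labelled so that $\pi(f)\ge\pi(g)$.
It falls under at least one of four cases. For each case we give sets,
of total cost $\lesssim N^\gamma$, that cover all its pairs.

\begin{enumerate}
\item $\pi(f)\le N^{-a}$. Use the single set $\{\pi\le N^{-a}\}$.
Comparison with a constant measure shows that its cost is at most
$N^{k-a}=N^\gamma$.

\item $\pi(g)\le N^{-b}$. The set $S_0=\{\pi\le N^{-b}\}$ has cost at
most $N^{k-b}$. By $(\ast)$, partition $[N]^{k-1}$ into
$\lesssim N^{a-1}$ boxes $G$ with $|G|\lesssim N^{k-a}$. The
restriction of $\pi$ to $G\times[N]$ is at most the product of counting
measure on $G$ and the measure $y\mapsto\pi(G\times\{y\})$. So
$\kappa(G\times[N])\le|G|\,\pi(G\times[N])$. Use the sets
$(G\times[N])\cup S_0$. By \eqref{eq:union} and \eqref{eq:abt}, their
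total cost is
\[
\lesssim N^{k-a}+N^{a-1}N^{k-b}=2N^\gamma.
\]

\item $\pi(g)>N^{-\gamma}$. Use the sets $\{f,g\}$ themselves. Each has
cost at most $2^k\pi(f)$, and there are fewer than $N^\gamma$ choices
of $g$. The total cost is at most $2^kN^\gamma$.

\item $\pi(f)>N^{-a}$ and $N^{-b}<\pi(g)\le N^{-\gamma}$. Then $g$
belongs to one of the $\lesssim1$ sets
\[
H_t=\{N^{-\gamma}/(2t)<\pi\le N^{-\gamma}/t\},
\qquad t=1,2,4,\ldots,\quad t<N^\tau,
\]
and $|H_t|\le2tN^\gamma$. Let $j$ attain the minimum in
Lemma~\ref{lem:exponent}. By $(\ast)$, partition $[N]^{k-j}$ into
$\lesssim N^\gamma$ boxes $G$ with
$|G|\lesssim N^{(k-j-\gamma)_+}$. Split each set
$H_t\cap(G\times[N]^j)$ into groups of $t$ points, with at most one
smaller group. There are $\lesssim N^\gamma$ groups in all. A group
lies in a box with at most $|G|\,t^j$ points, so its cost is at most
\[
|G|\,t^{j-1}N^{-\gamma}
\lesssim N^{(k-j-\gamma)_++(j-1)\tau-\gamma}=N^{a-1-b}=N^{-a}.
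\]
Use the sets obtained by adding to a group one regime $f$ with
$\pi(f)>N^{-a}$. By \eqref{eq:union}, such a set has cost
$\lesssim\pi(f)$. Summing over $f$ and over the groups gives total cost
$\lesssim N^\gamma$.
\end{enumerate}
By Lemma~\ref{lem:cover}, $\Lambda_k(N)\lesssim N^\gamma$.

\subsection{The lower bound}

We shall place the disagreement on two sets of regimes that boxes cover
inefficiently. Random sets have this property.

\begin{lemma}
\label{lem:random}
Let $S$ be chosen uniformly among the subsets of $[N]^k$ of a given
positive size. With probability at least $6/7$, the following holds.
For every box $Q$ with $n=|S\cap Q|\ge1$, there is a
$j\in\{0,\ldots,k\}$ such that
\begin{equation}
\label{eq:volume}
|Q|\gtrsim n^j\max\{1,\ nN^{k-j}/|S|\},
\end{equation}
and such that $n\lesssim N$ if $j\ge1$.
\end{lemma}

\begin{proof}
Put $p=|S|/N^k$ and $L=k\log_2N$. Call a box \emph{$n$-simple} if each
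side either is the whole of $[N]$ or has at most $n/L$ elements. There
are at most $(1+N^{n/L})^k\le2^{k+n}$ such boxes. Any $n$ specified
points all lie in $S$ with probability at most $p^n$. So a fixed box
$R$ contains at least $n$ points of $S$ with probability at most
$\binom{|R|}{n}p^n\le(3p|R|/n)^n$. Since
\[
\sum_{n\ge1}2^{k+n}\,2^{-(k+4)n}\le\sum_{n\ge1}8^{-n}=\frac17,
\]
the following event has probability at least $6/7$: for every $n\ge1$,
each $n$-simple box $R$ containing at least $n$ points of $S$ satisfies
$3p|R|>2^{-k-4}n$.

Suppose this event occurs. Given $Q$ and $n=|S\cap Q|\ge1$, let $j$ be
the number of sides of $Q$ with more than $n/L$ elements. If $j\ge1$,
then $n<LN$. Enlarging these $j$ sides to $[N]$ gives an $n$-simple box
$R\supseteq Q$, so $|R|\gtrsim n/p$. The product of the sizes of the
other sides equals $|R|/N^j$, and is also at least $1$. Multiplying by
$(n/L)^j$ gives \eqref{eq:volume}.
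\end{proof}

Choose disjoint sets $D,D'\subseteq[N]^k$, of sizes $\lceil N^a\rceil$
and $\lceil N^b\rceil$, uniformly at random. This is possible for large
$N$, as $a\le b<k$. Each set is marginally uniform, so with probability
at least $5/7$ both have the property in Lemma~\ref{lem:random}. Fix
such a pair, and define a model as follows.
\begin{itemize}
\item In regime $f\in D$: $Y=0$ and $Z=(f,g)$, with $g$ uniform on $D'$.
\item In regime $g\in D'$: $Y=1$ and $Z=(f,g)$, with $f$ uniform on $D$.
\item In any other regime: $Y=0$ and $Z=*$.
\end{itemize}
For the statement $\sigma$: $\ind YFZ$ and any prior $\pi$,
\begin{equation}
\label{eq:bayes}
\delta_\pi=\sum_{f\in D}\sum_{g\in D'}
\min\left\{\frac{\pi(f)}{|D'|},\ \frac{\pi(g)}{|D|}\right\}.
\end{equation}
Spreading mass $1/2$ uniformly on each of $D$ and $D'$ gives
$\Delta(\sigma)\ge1/2$. It remains to prove that
$\delta_\mu\lesssim N^{-\gamma}$ for every product prior
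$\mu=\bigotimes\mu_i$.

The regimes $f$ with $\mu_i(f_i)\le N^{-k-1}$ for some $i$ have total
probability at most $kN^{-k}$. The terms of \eqref{eq:bayes} that
involve them sum to at most this amount, and may be ignored. For each
$i$, sort the remaining values of $F_i$ into $\lesssim1$ classes, on
each of which $\mu_i$ varies by at most a factor of $2$. This
partitions the remaining regimes into $\lesssim1$ boxes, and
$\mu(f)\le2^k/|Q|$ throughout each such box $Q$.

It therefore suffices to show, for any two boxes $Q,Q'$ with
$n=|D\cap Q|\ge1$ and $n'=|D'\cap Q'|\ge1$, that
\[
T:=nn'\min\left\{\frac1{|Q|N^b},\ \frac1{|Q'|N^a}\right\}
\lesssim N^{-\gamma}.
\]
Let $j$ and $j'$ be the integers that Lemma~\ref{lem:random} supplies
for $(D,Q)$ and $(D',Q')$. Four cases exhaust the possibilities.

\begin{enumerate}
\item $j=0$. Then $|Q|\gtrsim nN^{k-a}=nN^\gamma$, while
$n'\lesssim N^b$. So $T\lesssim N^{-\gamma}$.

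\item $j\ge1$ and $j'=0$. Then $n\lesssim N$ and
$|Q'|\gtrsim n'N^{k-b}$. So $T\lesssim N^{1-k+b-a}=N^{-\gamma}$.

\item $n'\le N^\tau$. As $n\le|Q|$, we have
$T\le N^{\tau-b}=N^{-\gamma}$.

\item $j,j'\ge1$ and $n'=tN^\tau$ with $t>1$. We claim that
\begin{equation}
\label{eq:squares}
|Q|\gtrsim n^2,\qquad|Q'|\gtrsim t^2N^{a-1}.
\end{equation}
The first bound is immediate from \eqref{eq:volume} if $j\ge2$. If
$j=1$, then \eqref{eq:volume} gives $|Q|\gtrsim n^2N^{\gamma-1}\ge n^2$.
For the second, if $j'\ge2$ then \eqref{eq:volume} and
Lemma~\ref{lem:exponent} give
\[
|Q'|\gtrsim t^{j'}N^{j'\tau+(k-j'-\gamma)_+}\ge t^2N^{a-1}.
\]
If $j'=1$, then $|Q'|\gtrsim(n')^2N^{k-1-b}=t^2N^{\tau+a-1}$, which
again suffices. Now bound the minimum in $T$ by the geometric mean, and
apply \eqref{eq:squares}:
\[
T\le\frac{nn'}{(|Q|\,|Q'|\,N^{a+b})^{1/2}}
\lesssim N^{\tau-(2a-1+b)/2}=N^{\tau-b}=N^{-\gamma}.
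\]
\end{enumerate}
Thus $\Delta^\times(\sigma)\lesssim N^{-\gamma}$ while
$\Delta(\sigma)\ge1/2$. Hence $\Lambda_k(N)\gtrsim N^\gamma$, which
completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
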